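# Multiplying MaxProb Pattern Databases: An Exact Criterion in Terms of Action Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern databases (PDBs) give upper bounds for goal-probability maximization (MaxProb). Their product is known to be admissible if the patterns are weakly orthogonal or independent. We replace these sufficient conditions by a characterization. The *profile* of an action is the joint distribution of the changes it makes to the patterns. For every finite set of profiles, we determine exactly which weighted products of PDBs are admissible on all tasks with these profiles. For the plain product, the answer is a condition we call *weak independence*. It strictly generalizes both known criteria and can be tested in polynomial time. We also show that, as the PDB values tend to zero at fixed exponential rates, no monotone rule based on the profiles and the PDB values achieves a better exponent than the best weighted product. If the number of effects per action is bounded, linear programs of polynomial size approximate that exponent to any relative accuracy. On a simple family of tasks, our bounds are exponentially smaller than those the earlier criteria give with any patterns of bounded size.

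## Introduction

Heuristic search for MaxProb needs upper bounds on the probability of reaching the goal (Kolobov et al. 2011; Steinmetz, Hoffmann, and Buffet 2016). Klößner et al. (2021) obtain such bounds from pattern databases, which solve the projection of a task onto a few variables. A small pattern sees few of the risks in a task, so one would like to multiply the values of many PDBs.

Their main theorem permits this for *weakly orthogonal* collections, where no action is fully stochastic on two patterns. They prove the same for *independent* collections. The two criteria are incomparable, and they leave open how to use the second one algorithmically, since it cannot be checked pair by pair. Later work addresses pattern selection (Klößner et al. 2022b) and, for expected cost, additivity and cost partitioning (Klößner and Hoffmann 2021; Klößner et al. 2022a). To our knowledge, the two criteria are still the most general ones for multiplying MaxProb PDBs.

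Both criteria restrict how the outcomes of a single action appear in the patterns. We record this information in the *profile* of the action and ask what it allows one to conclude. Write $h_1,\dots,h_k$ for the PDB heuristics. Our results are as follows.

- We characterize the weights $w$ for which $\prod_i h_i^{w_i}$ is admissible on all tasks with given profiles (Theorem 1).
- For unit weights, the condition becomes *weak independence*, which has a polynomial-time test (Theorem 2). Both earlier criteria imply it (Theorem 3), and no sound criterion on profiles accepts more.
- Among monotone combination rules that are sound for given profiles, the best weighted product has asymptotically the best exponent (Theorem 4).
- For a bounded number of effects per action, one linear program (LP) of polynomial size dominates the products over all weakly independent subcollections (Theorem 5). This answers the open question on independence for such tasks. For the same tasks, a second LP approximates the best exponent to any relative accuracy (Theorem 6).
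- Weak independence can be exponentially stronger than the earlier criteria, and weights can be exponentially stronger than weak independence, for patterns of bounded size (Theorem 7).

Our tools come from information theory. The set of sound weights is a variant of the *hypercontractivity ribbon* of Ahlswede and Gács (1976). The ribbon of several random variables is the full unit cube exactly when they are independent (Beigi and Gohari 2015). It has a dual description by relative entropies (Carlen and Cordero-Erausquin 2009; Nair 2014), whose proof we adapt. Our lower bounds use the method of types, as is usual in that area. The ordinary ribbon is too small for planning, however, and does not even cover weak orthogonality. The reason is that an outcome which leaves a pattern unchanged also leaves its PDB value unchanged.

Two further ideas have precedents. Liu and Ihler (2011) use Hölder weights to bound partition functions. Choosing PDB weights by an LP in every state follows post-hoc optimization in classical planning (Pommerening, Röger, and Helmert 2013).

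## Preliminaries

A probabilistic SAS$^+$ task $\Pi=\langle\mathbb V,\mathcal A,s_{\mathcal I},\mathcal G\rangle$ has finitely many variables, each with a finite domain of size at least two. States are complete assignments, $s_{\mathcal I}$ is a state, and the goal states are those extending the partial assignment $\mathcal G$. An action $a$ has a precondition $pre_a$ and finitely many effects $e$, all partial assignments. The effects have positive rational probabilities $P_a(e)$ that sum to one. The action is applicable in $s$ if $pre_a\subseteq s$. With probability $P_a(e)$ it then leads to $e\circ s$, the state $s$ overwritten by $e$. We call $a$ *stochastic* if it has more than one effect. Every task implicitly contains an action that does nothing. Throughout, $m$ is the largest number of effects of an action.

The maximal goal probability $\mathcal V^*$ is the limit of the value iteration sequence. Here $\mathcal V_n=1$ on goal states, and on other states $\mathcal V_0=0$ and
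$$\mathcal V_{n+1}(s)=\max_{a:\,pre_a\subseteq s}\sum_e P_a(e)\,\mathcal V_n(e\circ s).$$
A function $h\ge0$ on states is *admissible* if $h\ge\mathcal V^*$. It is *consistent* if $\sum_eP_a(e)h(e\circ s)\le h(s)$ whenever $a$ is applicable in $s$.

**Lemma 1** *A consistent function that equals 1 on goal states is admissible.*

*Proof.* Induction on $n$ gives $\mathcal V_n\le h$. □

A *pattern* is a set $V\subseteq\mathbb V$. Restricting all assignments of $\Pi$ to $V$ gives the *projection* onto $V$, with transition probabilities $\mathcal T_V$ and goal probability $\mathcal V^*_V$. We consider a collection $\mathcal C=(V_1,\dots,V_k)$ of possibly overlapping patterns, with PDB heuristics $h_i(s)=\mathcal V^*_{V_i}(s|_{V_i})$. Each $h_i$ is 1 on goal states. It is consistent by the Bellman equation of the projection and because $h_i\le1$.

We recall the criteria of Klößner et al. (2021). An action $a$ is *fully stochastic* on $V$ if it has effects $e,e'$ such that $pre_a$, $e$ and $e'$ have three different restrictions to the set of variables in $V$ assigned by $e$ or $e'$. The collection is *weakly orthogonal* if no action is fully stochastic on two of its patterns. It is *independent* if its patterns are disjoint and their union $U$ satisfies
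$$\mathcal T_U(\sigma,a,\tau)=\prod_i\mathcal T_{V_i}(\sigma|_{V_i},a,\tau|_{V_i})\quad\text{for all }\sigma,a,\tau.$$
Under either condition, $\prod_ih_i$ is admissible (their Theorem 4 and Corollary 2).

Our running example $\Pi_{k,\rho}$ has an even number $k$ of roads $R_1,\dots,R_k$ and a rational parameter $\rho\in[0,1]$. Each road is *unknown*, *clear* or *blocked*. All roads start unknown, and the goal is that all are clear. For each pair of roads there is a `survey` action, which requires both to be unknown. Its effects are as follows, omitting those of probability zero.

| Effect | Probability |
|---|---|
| nothing changes | $1/2$ |
| both clear; both blocked | $(1+\rho)/8$ each |
| one clear and the other blocked (two ways) | $(1-\rho)/8$ each |

A failed survey can be repeated, so $\mathcal V^*(s_{\mathcal I})=((1+\rho)/4)^{k/2}$. Each pattern $\{R_i\}$ has initial value $1/2$.

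## Weighted Products of MaxProb PDBs

For $w\in[0,\infty)^k$, let
$$h_w(s)=\prod_i h_i(s)^{w_i}.$$
Here and below, factors with exponent zero are omitted. We first define the information on which an admissibility criterion may rely.

**Definition 1 (Profile)** *The* change *of an effect $e$ of $a$ on $V$ is $e|_V\setminus pre_a$. For each $i$, label the distinct nonempty changes of $a$ on $V_i$ by distinct positive integers, and label the empty change by 0. Draw $e$ from $P_a$, and let $X_i$ be the label of its change on $V_i$. The* profile *$\mu_a$ is the distribution of $X=(X_1,\dots,X_k)$.*

More generally, a profile is any rational distribution $\mu$ on $\mathbb N_0^k$ with finite support. We write $|\mu|$ for the size of that support. Let $\mathfrak P$ be a finite nonempty set of profiles. A *$\mathfrak P$-instance* is a task with $k$ patterns in which every stochastic action has, for some labeling, a profile in $\mathfrak P$.

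For $X\sim\mu$, let $q_i$ be the distribution of $X_i$ conditioned on $X_i\ne0$. We call $i$ *active* if $q_i$ has at least two points in its support. A coordinate that is always 0 counts as inactive and is left out of all formulas about $\mu$.

**Definition 2 (Sound Weights)** *A function $f_i\ge0$ on labels is* fair *if $f_i(0)=1$ and $\mathbb E f_i(X_i)\le1$. The set $W(\mu)$ consists of all $w\in[0,\infty)^k$ such that*
$$\mathbb E\prod_if_i(X_i)^{w_i}\le1\quad\text{for all fair }f_1,\dots,f_k.$$
*We put $W(\mathfrak P)=\bigcap_{\mu\in\mathfrak P}W(\mu)$.*

Given $f_i(0)=1$, fairness is equivalent to $\sum_{u\neq0}q_i(u)f_i(u)\le1$.

The set $W(\mu)$ can be described by linear inequalities. Let $Q$ be a distribution on the support of $\mu$, with marginals $Q_i$, and let $Q_i^+=\sum_{u\ne0}Q_i(u)$. With zero terms omitted, define
$$D(Q)=\sum_xQ(x)\ln\frac{Q(x)}{\mu(x)},\qquad D_i(Q)=\sum_{u\ne0}Q_i(u)\ln\frac{Q_i(u)}{Q_i^+q_i(u)}.$$
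These functions are continuous and nonnegative, and $D_i$ vanishes if $i$ is inactive. Define the fair function $f_i^Q$ by $f_i^Q(u)=Q_i(u)/(Q_i^+q_i(u))$ for $u\ne0$. If $Q_i^+=0$, take $f_i^Q\equiv1$ instead.

**Lemma 2** *(a) $D_i(Q)$ is the maximum of $\sum_uQ_i(u)\ln f(u)$ over fair $f$, and $f_i^Q$ attains it.*

*(b) A vector $w\ge0$ lies in $W(\mu)$ if and only if $\sum_iw_iD_i(Q)\le D(Q)$ for all $Q$.*

*Proof.* (a) The function $f_i^Q$ gives the value $D_i(Q)$. For any fair $f$, the inequality $\ln t\le t-1$ yields
$$\sum_{u\ne0,\;Q_i(u)>0}Q_i(u)\ln\frac{f(u)}{f_i^Q(u)}\le Q_i^+\Big(\sum_{u\ne0}q_i(u)f(u)-1\Big)\le0.$$

(b) The Gibbs variational formula states that $\ln\mathbb E_\mu F=\max_Q(\mathbb E_Q\ln F-D(Q))$ for $F\ge0$. Apply it to $F=\prod_if_i(X_i)^{w_i}$ and take the supremum over fair functions. Exchanging the two suprema and using (a) gives
$$\sup_{f_1,\dots,f_k}\ln\mathbb E_\mu\prod_if_i(X_i)^{w_i}=\max_Q\Big(\sum_iw_iD_i(Q)-D(Q)\Big).$$
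By definition, $w\in W(\mu)$ exactly when the left side is at most 0. □

Thus $W(\mu)$ is convex, is closed under lowering weights, and does not restrict the weights of inactive patterns. Next, we show that the two sides of these inequalities are realized by actual planning tasks.

**Lemma 3** *For $j=1,\dots,N$, let $\mu^j\in\mathfrak P$, let $Q^j$ be a distribution on the support of $\mu^j$, and let $n_j$ be a positive integer such that $n_jQ^j$ is integer valued. There is a $\mathfrak P$-instance with disjoint patterns and at most $N$ stochastic actions in which*
$$h_i(s_{\mathcal I})\le\prod_je^{-n_jD_i(Q^j)}\ \text{ for all }i,\qquad \mathcal V^*(s_{\mathcal I})\ge\prod_j\frac{e^{-n_jD(Q^j)}}{(n_j+1)^{|\mu^j|}}.$$
*Here $D_i(Q^j)$ and $D(Q^j)$ are taken relative to $\mu^j$.*

*Proof.* First let $N=1$ and drop the index $j$. Pattern $V_i$ contains a register $reg_i$, whose values are 0 and the labels in the support of $q_i$. For each $u\ne0$ with $Q_i(u)>0$, it also contains a counter $cnt_{i,u}$ with domain $\{0,\dots,nQ_i(u)\}$. Initially the registers are 0 and the counters are full. The goal is that all variables are 0. There are two kinds of actions.

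- `draw` requires all registers to be 0. It writes the vector $x$ into them with probability $\mu(x)$.
- `book`$(i,u,\ell)$, for $\ell\ge1$, requires $reg_i=u$ and $cnt_{i,u}=\ell$. It deterministically sets $reg_i$ to 0 and $cnt_{i,u}$ to $\ell-1$.

The profile of `draw` is $\mu$.

To bound $h_i$, let $f=f_i^Q$ and define, on the states of the projection onto $V_i$,
$$\varphi(\sigma)=f(\sigma(reg_i))\prod_uf(u)^{-\sigma(cnt_{i,u})}.$$
The product ranges over the labels that have a counter, and $f(u)>0$ for these. The function $\varphi$ is 1 on the abstract goal state. Booking leaves it unchanged. Drawing multiplies it by $f(X_i)$, whose mean is at most 1. Lemma 1, applied to the projection, gives
$$h_i(s_{\mathcal I})\le\prod_uf(u)^{-nQ_i(u)}=e^{-nD_i(Q)}.$$

To bound $\mathcal V^*$, consider the policy that draws $n$ times and books all nonzero registers after each draw. It reaches the goal whenever the draws have empirical distribution $Q$. This event has probability at least $(n+1)^{-|\mu|}e^{-nD(Q)}$ (Cover and Thomas 2006, Theorem 11.1.4).

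For general $N$, take these tasks on disjoint sets of variables, conjoin their goals, and let $V_i$ be the union of their $i$th patterns. Each action changes at most one factor of the product of the functions $\varphi$, so that product is consistent. This gives the upper bounds. Running the policies one after another gives the lower bound. □

**Theorem 1** *Let $w\in[0,\infty)^k$.*

*(a) If $w\in W(\mathfrak P)$, then $h_w$ is consistent and admissible in every $\mathfrak P$-instance.*

*(b) Otherwise, $h_w(s_{\mathcal I})<\mathcal V^*(s_{\mathcal I})$ in some $\mathfrak P$-instance with disjoint patterns and a single stochastic action.*

*Proof.* (a) Since $h_w=1$ on goal states, it suffices to show consistency. Let $a$ be applicable in $s$, with random successor $s'$. We have $w\in W(\mu_a)$. This includes deterministic $a$, for which no pattern is active.

Suppose $h_i(s)=0$ for some $i$ with $w_i>0$. Consistency of $h_i$ forces $h_i(s')=0$, so $h_w(s')=0$.

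Otherwise, consider any $i$ with $w_i>0$. For fixed $s$ and $a$, the label $X_i$ determines $s'|_{V_i}$, and $X_i=0$ implies $s'|_{V_i}=s|_{V_i}$. Hence $h_i(s')/h_i(s)=f_i(X_i)$ for a function with $f_i(0)=1$. This function is fair because $h_i$ is consistent. Therefore
$$\mathbb E\,h_w(s')=h_w(s)\;\mathbb E\prod_if_i(X_i)^{w_i}\le h_w(s).$$

(b) By Lemma 2, there are $\mu\in\mathfrak P$ and $Q$ with $\Delta=\sum_iw_iD_i(Q)-D(Q)>0$. By continuity we may take $Q$ rational. Whenever $nQ$ is integer valued, Lemma 3 provides an instance with $\mathcal V^*(s_{\mathcal I})>0$ and
$$h_w(s_{\mathcal I})/\mathcal V^*(s_{\mathcal I})\le(n+1)^{|\mu|}e^{-n\Delta}.$$
The right side is below 1 for large $n$. □

Part (b) limits what can be concluded from profiles. In a particular task, $h_w$ may be admissible for other reasons, for instance because the goal is unreachable.

## Multiplicative Pattern Collections

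We now turn to the plain product, where $w=\mathbf 1$. In this case the infinitely many inequalities of Lemma 2 reduce to a single rational equation.

### Weak Independence

**Definition 3 (Weak Independence)** *Let $X\sim\mu$, and draw $Z_i\sim q_i$ independently of each other and of $X$. Put $Y_i=X_i$ if $X_i\ne0$, and $Y_i=Z_i$ otherwise. The profile $\mu$ is* weakly independent *if the $Y_i$ are mutually independent. A pattern collection is* weakly independent *if the profile of every action is.*

In words, we replace each empty change by a fresh nonempty one and only then ask for independence. Note that $Y_i\sim q_i$.

Consider the patterns $\{R_i\}$ in the running example with $\rho=0$. The changes made by a survey are dependent, because it fails on both roads together. After the replacement, they are two independent fair coins. So this collection is weakly independent.

To test the condition, define
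$$L_i(u,v)=\begin{cases}1&\text{if }u=0\text{ or }v=0\\ 1/q_i(u)&\text{if }u=v\ne0\\ 0&\text{otherwise,}\end{cases}\qquad \kappa(\mu)=\sum_{x,x'}\mu(x)\mu(x')\prod_iL_i(x_i,x'_i).$$

**Theorem 2** *The following are equivalent: (i) $\mathbf 1\in W(\mu)$; (ii) $\mu$ is weakly independent; (iii) $\kappa(\mu)=1$.*

*Proof.* Let $f_i$ be real functions with $f_i(0)=\sum_{u\ne0}q_i(u)f_i(u)$. Then $\mathbb E[f_i(Y_i)\mid X]=f_i(X_i)$. The $Y_i$ are conditionally independent given $X$, so
$$\mathbb E\prod_if_i(X_i)=\mathbb E\prod_if_i(Y_i).\tag{1}$$

Assume (ii) and take fair functions $f_i$. Raise their values on nonzero labels until $\sum_{u\ne0}q_i(u)f_i(u)=1$. This cannot decrease the left side of (1), and the right side is now 1 by independence. This proves (i).

For $z$ in the product of the supports of the $q_i$, let $f_{i,z_i}$ equal 1 at label 0, equal $1/q_i(z_i)$ at label $z_i$, and vanish elsewhere. These functions are fair, and (1) gives
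$$F(z):=\mathbb E\prod_if_{i,z_i}(X_i)=\frac{\Pr[Y=z]}{\prod_iq_i(z_i)}.$$
Thus $\mathbb EF(Z)=1$, and (ii) says that $F\equiv1$. Under (i) we have $F\le1$, which forces $F\equiv1$. So (i) implies (ii).

Finally, checking the three cases in the definition of $L_i$ shows that $\mathbb E[f_{i,Z_i}(u)f_{i,Z_i}(v)]=L_i(u,v)$. Expanding the square and using independence of the $Z_i$ gives $\mathbb EF(Z)^2=\kappa(\mu)$. Hence $\kappa(\mu)-1$ is the variance of $F(Z)$, which is zero exactly when $F\equiv1$. □

**Corollary 1** *The product $\prod_ih_i$ is admissible in all $\mathfrak P$-instances if and only if every profile in $\mathfrak P$ is weakly independent. Given the profiles, weak independence of a collection can be decided with $O(|\mathcal A|km^2)$ rational operations. In particular, it is decidable in polynomial time, with no bound on $m$.*

We call $J\subseteq\{1,\dots,k\}$ weakly independent for $\mu$ if the marginal of $\mu$ on $J$ is. This property passes to subsets. By Theorem 2, it holds exactly when the indicator vector $\mathbf 1_J$ lies in $W(\mu)$. We will need the following consequence.

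**Lemma 4** *Let $J$ be weakly independent for $\mu$. For $i\in J$, let $g_i$ satisfy $g_i(0)=\mathbb Eg_i(X_i)=0$. Then $\mathbb E[g_i(X_i)g_j(X_j)]=0$ for distinct $i,j\in J$. Moreover, $J$ has at most $|\mu|-1$ active members.*

*Proof.* Apply (1) to $g_i$ and $g_j$, with all other functions equal to 1. The expectation equals $\mathbb Eg_i(Y_i)\,\mathbb Eg_j(Y_j)=0$.

For each active $i\in J$, two nonzero labels are available, so we can choose $g_i$ such that $g_i(X_i)$ is not identically zero. These random variables and the constant 1 are pairwise orthogonal in a space of dimension $|\mu|$. □

### Relation to the Earlier Criteria

**Theorem 3** *Every weakly orthogonal collection and every independent collection is weakly independent. Moreover, a collection of disjoint patterns is independent if and only if $X_1,\dots,X_k$ are mutually independent for every action.*

*Proof.* If $i$ is active for $a$, then two effects of $a$ have distinct nonempty changes on $V_i$. These effects show that $a$ is fully stochastic on $V_i$. Under weak orthogonality, each action therefore has at most one active pattern. All other $Y_i$ are constant, so the $Y_i$ are independent.

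Now let the patterns be disjoint with union $U$, and fix $a$. If $\sigma$ contradicts $pre_a$, both sides of the equation defining independence vanish. We therefore consider only those $\sigma$ that agree with $pre_a$.

For $v\in U$ and a change $c$ on $\{v\}$, define a matrix $M_{v,c}$. Its rows are the values of $v$ allowed by $pre_a$, and its columns are all values of $v$. Entry $(d,d')$ is 1 if $c$ turns $d$ into $d'$, and 0 otherwise.

For fixed $v$, these matrices are linearly independent. If $pre_a$ assigns $v$, they are distinct unit row vectors. Otherwise they are the identity $I$ and the matrices $M_d$ whose column $d$ consists of ones and whose other entries are zero. Suppose $\alpha I+\sum_d\beta_dM_d=0$. An off-diagonal entry in column $d$ gives $\beta_d=0$, and then $\alpha=0$.

Consequently, the tensor products $M_c=\bigotimes_{v\in U}M_{v,c|_{\{v\}}}$ are linearly independent as $c$ ranges over all possible changes on $U$. Let $C$ be the random change of $a$ on $U$. The two sides of the equation defining independence are the matrices
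$$\sum_c\Pr[C=c]\,M_c\qquad\text{and}\qquad\sum_c\prod_i\Pr\big[C|_{V_i}=c|_{V_i}\big]\,M_c.$$
They agree exactly when their coefficients agree, that is, when the $X_i$ are independent. In that case the $Y_i$ are independent too, because $Y_i$ is a function of $(X_i,Z_i)$. □

Theorem 3 also yields a polynomial-time test for independence itself. One checks disjointness, gives the empty change a positive label so that $Y=X$, and evaluates $\kappa$.

## Choosing the Weights

Admissibility is preserved if we choose the best sound weights separately in each state. Define
$$\Psi(p)=\inf_{w\in W(\mathfrak P)}\prod_ip_i^{w_i}\qquad\text{for }p\in[0,1]^k.$$
For a given task and collection, let $\mathfrak P$ be the set of its profiles. We write $W=W(\mathfrak P)$ and $h_{\mathrm{opt}}=\Psi(h_1,\dots,h_k)$.

### Optimality

One might hope to do better with a combination that is not built from products. A *combination rule* for $\mathfrak P$ is a nondecreasing function $\Phi:[0,1]^k\to[0,1]$ such that $\Phi(h_1,\dots,h_k)$ is admissible in every $\mathfrak P$-instance. By Theorem 1, $\Psi$ is such a rule. It satisfies $\Psi(p^t)^{1/t}=\Psi(p)$, where $p^t=(p_1^t,\dots,p_k^t)$. No rule has a faster exponential decay.

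**Theorem 4** *For every combination rule $\Phi$ for $\mathfrak P$ and every $p\in(0,1]^k$,*
$$\liminf_{t\to\infty}\Phi(p^t)^{1/t}\ge\Psi(p).$$

*Proof.* Suppose $i$ is inactive in all profiles. If $p_i<1$, then $\Psi(p)=0$ because $w_i$ is unrestricted, and there is nothing to prove. If $p_i=1$, the bound $h_i\le p_i^t$ needed below holds automatically, and we can ignore this coordinate. So assume that every $i$ is active in some profile.

Consider finite families of triples $(\mu^j,Q^j,\lambda_j)$, where $\mu^j\in\mathfrak P$, $Q^j$ is a rational distribution on the support of $\mu^j$, and $\lambda_j\ge0$. For $y\in\mathbb R^k$, define
$$\phi(y)=\inf\Big\{\sum_j\lambda_jD(Q^j)\ :\ \sum_j\lambda_jD_i(Q^j)\ge y_i\text{ for all }i\Big\}.$$
If $i$ is active in $\mu$, a point mass $Q$ on an outcome with $x_i\ne0$ has $D_i(Q)>0$. Hence $\phi$ is finite. It is also nonnegative, positively homogeneous and subadditive.

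Fix $y_i=-\ln p_i$. By the Hahn–Banach theorem, there is a vector $w$ with $w\cdot y=\phi(y)$ and $w\cdot y'\le\phi(y')$ for all $y'$. Since $\phi(y')=0$ for $y'\le0$, we have $w\ge0$. Taking $y'=(D_i(Q))_i$ gives $\sum_iw_iD_i(Q)\le D(Q)$ for every $\mu\in\mathfrak P$ and every rational $Q$. By continuity this holds for all $Q$. Lemma 2 gives $w\in W(\mathfrak P)$, and therefore $\Psi(p)\le e^{-\phi(y)}$.

Now fix $\epsilon>0$ and a family that is feasible for $y$ with value at most $\phi(y)+\epsilon$. Let $n_j\ge t\lambda_j$ be the least positive integer for which $n_jQ^j$ is integer valued. Then $n_j=t\lambda_j+O(1)$. The instance from Lemma 3 has $h_i(s_{\mathcal I})\le p_i^t$ for all $i$. Since $\Phi$ is nondecreasing and yields an admissible heuristic,
$$\Phi(p^t)\ge\mathcal V^*(s_{\mathcal I})\ge\exp\big(-t(\phi(y)+\epsilon)-O(\ln t)\big).$$
Take $t$th roots, let $t\to\infty$, and then let $\epsilon\to0$. □

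### An LP Dominating All Weakly Independent Products

The canonical heuristic of Klößner et al. (2021) enumerates the maximal weakly orthogonal subcollections and takes the smallest product. Convexity of $W$ lets us avoid this enumeration, even for weak independence.

For each action $a$, let $\mathcal J_a$ be the family of sets of active patterns that are weakly independent for $\mu_a$. Let $h_{\mathrm{LP}}(s)=0$ if some $h_i(s)=0$. Otherwise, let $h_{\mathrm{LP}}(s)=h_w(s)$, where $w\in[0,1]^k$ and $\lambda\ge0$ minimize $\sum_iw_i\ln h_i(s)$ subject to
$$\sum_{J\in\mathcal J_a}\lambda_{a,J}\le1\quad\text{for all }a,\qquad w_i\le\sum_{J\in\mathcal J_a:\,i\in J}\lambda_{a,J}\quad\text{for all }a\text{ and all }i\text{ active for }a.$$

**Theorem 5** *The heuristic $h_{\mathrm{LP}}$ is admissible, and $h_{\mathrm{LP}}\le\prod_{i\in I}h_i$ for every weakly independent subcollection $I$. For fixed $m$, its constraints can be built in polynomial time.*

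*Proof.* Let $(w,\lambda)$ be feasible. For each $a$, the vector $\sum_J\lambda_{a,J}\mathbf 1_J$ is a convex combination of $\mathbf 0$ and members of $W(\mu_a)$. It is at least $w$ on all active coordinates, so $w\in W(\mu_a)$ by Lemma 2. Theorem 1 gives admissibility.

For a weakly independent subcollection $I$, take $w=\mathbf 1_I$. For each $a$, put $\lambda_{a,J}=1$ on the set $J$ of members of $I$ that are active for $a$, and 0 on all other sets. This solution is feasible, which proves dominance.

By Lemma 4, the sets in $\mathcal J_a$ have at most $m-1$ members. There are at most $(k+1)^{m-1}$ candidates, and each can be tested by Theorem 2. □

If $m$ is large, we can keep only the sets $J$ of size at most one. The constraints then say that the weights of the active patterns of each action sum to at most 1. This LP always has polynomial size, and by the same proof it dominates the canonical weak orthogonality heuristic. For ordinary ribbons, inner bounds obtained from independent subfamilies are studied by Wang and Gohari (2026).

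### Approximating the Best Weights

The previous LP only asks whether a set of patterns is weakly independent. It cannot benefit from a dependence being slight. To approach $h_{\mathrm{opt}}$, we discretize the inequalities of Lemma 2. This needs care near $Q=\mu$, where both sides vanish.

**Theorem 6** *Fix $m$. Given $\Pi$, $\mathcal C$ and $\eta\in(0,1)$, one can compute rational linear inequalities defining a polyhedron $\widehat W$ with*
$$(1-\eta)W\subseteq\widehat W\subseteq W,$$
*in time polynomial in the input size and $1/\eta$. The heuristic $\hat h(s)=\inf_{w\in\widehat W}h_w(s)$ is admissible and satisfies $h_{\mathrm{opt}}\le\hat h\le h_{\mathrm{opt}}^{1-\eta}$.*

*Proof.* The claims about $\hat h$ follow from the inclusions and Theorem 1. It suffices to approximate each $W(\mu_a)$ and intersect the results. Fix a profile $\mu$. Point masses impose no constraint, so assume that its least positive probability $\pi$ is at most $1/2$. Let $\epsilon\le1/2$ be the reciprocal of an integer.

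Put $\psi(t)=t\ln t-t+1$. By Taylor's theorem, for $\alpha\ge0$ and $\beta>0$,
$$\beta\,\psi(\alpha/\beta)=\frac{(\alpha-\beta)^2}{2\xi}\quad\text{for some }\xi\text{ between }\alpha\text{ and }\beta.\tag{2}$$

*The constraints.* Let $B$ be the box of vectors $r$, indexed by the support of $\mu$, with entries in $[0,1/\pi]$. It contains $Q/\mu$ for every distribution $Q$. The definition of $D_i$ and Lemma 2(a) apply unchanged to the unnormalized measure $r\mu$. In particular, $D_i(r\mu)$ is convex in $r$. For $w\ge0$, put
$$G(r)=\sum_iw_iD_i(r\mu),\qquad H(r)=\sum_x\mu(x)\psi(r_x).$$
If $r\mu=cQ$ for a distribution $Q$, then $D_i(r\mu)=cD_i(Q)$ and $H(r)=cD(Q)+\psi(c)$. So every $w\in W(\mu)$ satisfies $G\le H$ on $B$.

Let $\delta=\pi\epsilon^3/4$. Let the grid $\Gamma$ consist of $0$, $1$, $1/\pi$, and all numbers $1\pm\delta(1+\epsilon)^j$ with $j\in\mathbb N_0$ that lie in $[0,1/\pi]$. It has $O(\epsilon^{-1}\ln\frac1{\epsilon\pi})$ points. We impose $G(r)\le H(r)$ for all $r$ with entries in $\Gamma$. These are at most $|\Gamma|^m$ linear constraints on $w$.

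Suppose $w\ge0$ satisfies them. We show that $w/\gamma\in W(\mu)$, where
$$\theta=\frac{1+\epsilon}{1-\epsilon},\qquad\gamma=(1+5\epsilon)\theta^2.$$

*Vectors far from $\mathbf 1$.* Let $t$ lie strictly between neighboring grid points $\ell<\ell'$. Round it randomly to $\tilde t\in\{\ell,\ell'\}$ with mean $t$. Then
$$\mathbb E\psi(\tilde t)-\psi(t)=\mathbb E\big[\tilde t\ln(\tilde t/t)\big]\le\frac{\operatorname{Var}\tilde t}{t}=\frac{(\ell'-t)(t-\ell)}{t}\le\min\Big\{\ell'-\ell,\frac{(\ell'-\ell)^2}{t}\Big\}.$$
By construction, either $\ell'-\ell\le\delta$ or $\ell'-\ell\le\epsilon|t-1|$. In the first case the error is at most $\delta$. In the second case we use (2):

- For $t\le1/2$, the error is at most $\epsilon(1-t)\le2\epsilon(1-t)^2\le4\epsilon\psi(t)$.
- For $t\ge1/2$, we have $\psi(t)\ge(t-1)^2/(4t)$, so the error is at most $4\epsilon^2\psi(t)$.

Round all entries of $r\in B$ in this way, leaving grid points fixed. Convexity gives
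$$G(r)\le\mathbb EG(\tilde r)\le\mathbb EH(\tilde r)\le(1+4\epsilon)H(r)+\delta.$$
If $\|r-\mathbf 1\|_\infty\ge\epsilon$, then $H(r)\ge\pi\min\{\psi(1-\epsilon),\psi(1+\epsilon)\}\ge\pi\epsilon^2/4=\delta/\epsilon$. For such $r$,
$$G(r)\le(1+5\epsilon)H(r).\tag{3}$$

*Vectors near $\mathbf 1$.* For $X\sim\mu$, let $\alpha_{i,u}=\mathbb E[r_X\mid X_i=u]$ and $\beta_i=\mathbb E[r_X\mid X_i\ne0]$. Since $\sum_{u\ne0}\Pr[X_i=u](\alpha_{i,u}-\beta_i)=0$, the definition of $D_i$ can be rewritten as
$$D_i(r\mu)=\sum_{u\ne0}\Pr[X_i=u]\;\beta_i\,\psi(\alpha_{i,u}/\beta_i),\tag{4}$$
where the sum is read as zero if $\beta_i=0$.

Let $r=\mathbf 1+z$ with $\|z\|_\infty\le\epsilon$. All $r_x$, $\alpha_{i,u}$ and $\beta_i$ lie in $[1-\epsilon,1+\epsilon]$. The differences $r_x-1$ and $\alpha_{i,u}-\beta_i$ are linear in $z$. By (2) and (4), each of $G(\mathbf 1+z)$ and $H(\mathbf 1+z)$ therefore lies between $1/(1+\epsilon)$ and $1/(1-\epsilon)$ times a fixed nonnegative quadratic form in $z$. For $z\ne0$, take $c=\epsilon/\|z\|_\infty$. Then (3) applies to $\mathbf 1+cz\in B$, and
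$$G(\mathbf 1+z)\le\frac{\theta}{c^2}G(\mathbf 1+cz)\le\frac{\theta(1+5\epsilon)}{c^2}H(\mathbf 1+cz)\le\gamma H(\mathbf 1+z).$$
For $z=0$ both sides vanish. Thus $G\le\gamma H$ on all of $B$, and $w/\gamma\in W(\mu)$ by Lemma 2.

*Rational coefficients.* By (4), every coefficient is a nonnegative rational combination of terms $\beta\psi(\alpha/\beta)$, with $\alpha$ and $\beta$ rational of polynomial bit length. Such a term is zero if $\alpha=\beta$. Otherwise it is at least $(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$ by (2). Polynomially many digits therefore suffice to round each $D_i(r\mu)$ up, and each $H(r)$ down, by a factor of at most $1+\epsilon$.

Do this, and multiply the left sides of the constraints by $\gamma$. The resulting polyhedron in $[0,\infty)^k$ is contained in $W(\mu)$ and contains $W(\mu)/(\gamma(1+\epsilon)^2)$. Since $\gamma(1+\epsilon)^2=1+O(\epsilon)$, a choice $\epsilon=\Theta(\eta)$ completes the proof. □

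In both LPs, only the objective depends on the state, and every feasible point gives an admissible value. Approximating the logarithms in the objective therefore cannot harm admissibility.

## Comparison on the Running Example

We finally show that each of the two extensions can give an exponential gain, however the competing patterns of bounded size are chosen.

**Theorem 7** *Consider $\Pi_{k,\rho}$ and let $K<k$.*

*(a) For every weakly orthogonal or independent collection of patterns of size at most $K$, the product of the PDB values in $s_{\mathcal I}$ is at least $2^{-K}$. If $\rho>0$, the same holds for weakly independent collections.*

*(b) For the patterns $\{R_1\},\dots,\{R_k\}$, the vector with all weights $1/(1+\rho)$ lies in $W$. It gives $h_w(s_{\mathcal I})=2^{-k/(1+\rho)}$, which equals $\mathcal V^*(s_{\mathcal I})$ for $\rho=0$ and for $\rho=1$.*

*Proof.* (a) Suppose a collection has two nonempty patterns. Pick a road $R_i$ in the first, a road $R_j$ in the second (possibly $i=j$), and a survey that involves both. Both patterns are active for this action, which rules out weak orthogonality. Their changes are empty on the same event of probability $1/2$, which rules out independence by Theorem 3.

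Let $g$ be $1$, $-1$ or $0$ according to whether the change on the first pattern clears $R_i$, blocks it, or is empty. Define $g'$ in the same way for $R_j$ and the second pattern. Both have mean zero, while $\mathbb E[gg']$ is $\rho/2$ for $i\ne j$ and $1/2$ for $i=j$. For $\rho>0$, Lemma 4 therefore rules out weak independence.

So in each case there is at most one nonempty pattern. In its projection, we can survey each of its roads together with a road outside the pattern, repeating failed attempts. This reaches the abstract goal with probability at least $2^{-K}$.

(b) Let $\omega=1/(1+\rho)$. For the survey of $R_i$ and $R_j$, the expectation in Definition 2 is
$$\tfrac12+\tfrac12\,\mathbb E\big[f_i(S)^\omega f_j(S')^\omega\big],$$
where $S$ and $S'$ are uniform binary outcomes with correlation $\rho$. For such outcomes, the two-function form of Bonami's (1970) hypercontractive inequality states that
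$$\mathbb E[g(S)g'(S')]\le\|g\|_{1+\rho}\,\|g'\|_{1+\rho}$$
for all real functions $g,g'$ (O'Donnell 2014, Chapter 10). Hence $\mathbb E[f_i(S)^\omega f_j(S')^\omega]\le(\mathbb Ef_i(S))^\omega(\mathbb Ef_j(S'))^\omega\le1$. The stated values follow from $h_i(s_{\mathcal I})=1/2$ and $\mathcal V^*(s_{\mathcal I})=((1+\rho)/4)^{k/2}$. □

These tasks have $O(k^2)$ actions with at most five effects each. For $\rho=0$, weak independence gives the exact value $2^{-k}$, where the earlier criteria cannot get below $2^{-K}$. For $\rho=1$, no plain product justified by profiles gets below $2^{-K}$, whereas weights of $1/2$ give the exact value $2^{-k/2}$.

## Conclusion

Weak independence is the exact condition on action profiles for multiplying MaxProb PDBs. When it fails, fractional weights still give admissible bounds, and the best weights achieve asymptotically the best exponent of any monotone rule based on profiles and PDB values. For a bounded number of effects per action, that exponent can be approximated by linear programming.

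Our results are theoretical, and we have not measured whether the tighter bounds repay the cost of solving LPs during search. The complexity of optimizing over $W$ with an unbounded number of effects also remains open.
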